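# Cascade: Pathwidth Decides When a Sequential Constraint Layer Can Contain Its Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A constraint layer that fixes its output variables one at a time always returns a valid prediction, but one early mistake can force it to overwrite many correct values. We ask by what factor the Casper layer of Konathala, Andolfi and Giunchiglia multiplies the errors of the underlying network when its variable ordering is chosen as well as possible. For $n$ variables with bounded domains we show that (i) on constraints of bounded pathwidth, a random ordering that we call Cascade keeps the factor polylogarithmic in $n$, (ii) a power of $\log n$ is unavoidable there, and (iii) on tree-shaped constraints, which have conflict width one, every ordering can suffer a factor $n^{1-\varepsilon}$. This gives a dichotomy. For any fixed domain size of at least nine, a minor-closed class of interaction graphs admits polylogarithmic amplification exactly when it omits some forest.

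## 1 Introduction

A valid prediction need not be a correct one, and making it valid can make it less correct. Casper [9] visits the output variables in a user-chosen order and gives each its highest-scoring value among those that remain feasible. Its authors prove that the numerical error of their projection does not build up along this sequence. That leaves open what happens to the network's own mistakes, which the layer treats as facts once it has accepted them. In the pathfinding encoding of [9], one misplaced step can make almost every later step wrong (Example 1).

The only freedom in the layer is the ordering. In [9] the ordering is judged by its *conflict width*, which bounds the cost of compilation. We judge it by its *amplification*, the worst-case ratio between the numbers of wrong variables after and before the layer. Does every constraint that compiles cheaply also have an ordering of small amplification?

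The answer is no, and the dividing line is pathwidth. Our main positive result is one distribution over orderings that works for every constraint with a bounded-width decision diagram. It depends only on how the variables are numbered. Our main negative result is a constraint on a tree for which no ordering does much better than the trivial bound $n$. Table 1 lists the results.

**Table 1.** Amplification on $n$ variables. The lower bounds are attained by explicit constraints.

| Constraints | Ordering | Amplification | Result |
|---|---|---|---|
| Chain, any domains | uniform | $\le 2\ln n+1$ | Theorem 1 |
| Boolean, two literals per clause | uniform | $\le 1$ | Proposition 2 |
| Bounded pathwidth and domains | Cascade | $(\log n)^{O(1)}$ | Theorem 2 |
| Tree, 9 values | any | $\Omega(n^{0.26})$ | Theorem 3 |
| Tree, $k(\varepsilon)$ values | any | $\Omega(n^{1-\varepsilon})$ | Theorem 3 |
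| Pathwidth 3, 4 values | any | $\Omega(\sqrt{\log n/\log\log n})$ | Theorem 4 |

## 2 Problem Definition

**Notation.** We write $[n]=\{1,\dots,n\}$ and $(l,r]=\{l+1,\dots,r\}$. Vectors are multiplied coordinatewise. The number of coordinates in which $\mathbf a$ and $\mathbf g$ differ is $\mathrm{err}(\mathbf a,\mathbf g)$.

**Setting.** Each of the variables $Y_1,\dots,Y_n$ takes at most $k$ values. A *signed clause* is a disjunction of conditions $Y_i\in\mathcal S_i$. Throughout, $\Pi$ is a satisfiable set of signed clauses, and its satisfying assignments are called *solutions*.

The *interaction graph* of $\Pi$ joins two variables when they share a clause. Given an ordering $d$, delete the vertices from last to first, each time joining the remaining neighbours of the deleted vertex to one another. The largest number of such neighbours is the *conflict width* along $d$. The graph has *pathwidth* at most $p$ if its vertices can be numbered so that, for every $i$, at most $p$ of the first $i$ have a neighbour among the rest. This agrees with the usual definition [8].

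A *prediction* $\hat{\mathbf y}$ consists of one probability vector per variable. It ranks the values of each variable, with ties broken by a fixed order. Top values have rank $0$ and form the assignment $\hat{\mathbf a}$.

The assignment $\mathbf a^d$ is built by visiting the variables along $d$ and giving each the best-ranked value for which the values chosen so far still extend to a solution. By Lemma 2 and Corollary 2 of [9], this is the assignment that Casper induces as its margin tends to zero. Equivalently, **$\mathbf a^d$ is the solution whose ranks, read along $d$, are lexicographically least.** We use nothing else about the layer.

The *amplification* of a distribution over orderings is the least $A$ such that
$$
\mathbb E_d\,\mathrm{err}(\mathbf a^d,\mathbf g)\le A\cdot\mathrm{err}(\hat{\mathbf a},\mathbf g)
$$
for every prediction $\hat{\mathbf y}$ and every solution $\mathbf g$, which plays the role of the ground truth. Its minimum over all distributions is $\mathrm{Amp}(\Pi)$. Since $\hat{\mathbf a}=\mathbf g$ implies $\mathbf a^d=\mathbf g$, we always have $\mathrm{Amp}(\Pi)\le n$. For comparison, returning a solution nearest to $\hat{\mathbf a}$ at most doubles the error, by the triangle inequality.

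Although the definition uses random orderings, it also describes the best fixed ordering for a given network and task.

**Proposition 1 (Fixed orderings).** *$\mathrm{Amp}(\Pi)$ is the least $A$ such that, for every joint distribution of predictions and solutions, some fixed ordering $d$ satisfies $\mathbb E\,\mathrm{err}(\mathbf a^d,\mathbf g)\le A\,\mathbb E\,\mathrm{err}(\hat{\mathbf a},\mathbf g)$.*

This is von Neumann's minimax theorem for the payoff $\mathrm{err}(\mathbf a^d,\mathbf g)-A\,\mathrm{err}(\hat{\mathbf a},\mathbf g)$. The game is finite because only rankings matter.

**Example 1.** The Warcraft encoding of [9] describes a walk on an $N\times N$ grid by its cells $X_0,\dots,X_L$, where $L=N^2-1$. The walk starts at a corner $s$, moves at every step until it reaches the opposite corner $t$, and must be there at time $L$. The variables are visited in time order.

Let $N\ge3$ and let $\mathbf g$ take a shortest route. Suppose the network is right everywhere except that it predicts $X_2=s$, and that it ranks all non-top cells by increasing distance from $s$. The layer accepts $X_2=s$ and falls behind $\mathbf g$. It then lingers near $s$ until the deadline forces it to leave, and reaches $t$ no earlier than time $L-1$. One error has become at least $L-3$ wrong step variables.

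**Goal.** We want to determine which interaction graphs guarantee that $\mathrm{Amp}(\Pi)$ is small, and to find orderings that achieve this.

## 3 Cascade

We first treat constraints for which shuffling the variables is enough, and then the general case.

### 3.1 Chain Case

**Theorem 1 (Chains).** *Suppose every clause involves only $Y_i$ and $Y_{i+1}$ for some $i$. Then, whatever the domain sizes, the uniformly random ordering has amplification at most $2\ln n+1$, and every ordering has conflict width at most $2$.*

The proof is in Appendix B. In Example 1, shuffling the steps therefore reduces the amplification from linear to logarithmic in $L$. For Boolean variables and binary clauses, shuffling does even better, on any graph.

**Proposition 2 (Boolean binary clauses).** *If all variables are Boolean and every clause has at most two literals, the uniformly random ordering has amplification at most $1$.*

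The proof is in Appendix C. Shuffling already fails on slightly richer constraints.

**Example 2.** Take the Boolean clauses $\neg S\vee\neg U_j\vee\neg V_j$ for $j\in[m]$. They have pathwidth $2$. Let the truth be $S=0$ with all other variables $1$, and let the network predict $1$ everywhere. If $S$ is visited before any pair $U_j,V_j$ is complete, the layer accepts $S=1$ and then spoils every pair. Under the uniform ordering this has probability $\int_0^1(1-t^2)^m\,dt\ge 2/(3\sqrt m)$, so the amplification is at least $\frac23\sqrt m$.

### 3.2 General Case

In Example 2 the evidence against a wrong value comes in groups, and it only helps if a whole group is visited early. In general the sizes and locations of these groups depend on the prediction. Cascade therefore promotes random intervals of every length, by random amounts.

Let $n\ge2$, $\ell=\lceil\log_2n\rceil$ and $\eta=1/(2\ell(\ell+1))$. The *blocks* are the intervals $(c2^a,(c+2)2^a]$ for integers $0\le a\le\ell$ and $0\le c<n/2^a$. Each position lies in at most $2(\ell+1)$ blocks.

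> **Algorithm 1: Cascade**
> 1. For every block $B$ and every $j\in[\ell]$, draw $N_{B,j}\sim\mathrm{Poisson}(\eta2^{-j})$ independently.
> 2. For every $i\in[n]$, set $Z_i=\prod_{B\ni i}\prod_{j\in[\ell]}2^{jN_{B,j}}$.
> 3. Order the variables by decreasing $Z_i$, breaking ties by index.

We analyse this ordering through decision diagrams. A *program* on the positions $(l,r]$ is a directed multigraph with layers $V_l=\{s\},V_{l+1},\dots,V_r=\{t\}$, in which every node lies on an $s$–$t$ path. Each edge goes from some $V_{i-1}$ to $V_i$ and carries a value of $Y_i$. A *path of the program* is an $s$–$t$ path. The *width* is the largest $|V_i|$ with $l<i<r$, and is $0$ if $r=l+1$. A program on $(0,n]$ *represents* $\Pi$ if its paths spell exactly the solutions.

Pathwidth $p$ gives a representation of width at most $k^p$. Let $V_i$ consist of the assignments to those of $Y_1,\dots,Y_i$ that have a later neighbour. Let the edges at position $i$ update this assignment and check the clauses whose last variable is $Y_i$. Finally, remove the nodes that lie on no path.

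**Theorem 2 (Bounded width).** *If a program of width at most $W\ge1$ represents $\Pi$, then Cascade has amplification at most $eK+2$, where*
$$
K=(2e\kappa^W)^W,\qquad \kappa=\frac{32W}{\eta}\,\ln\!\big(n\,(12W^2n^4)^W\big).
$$
*For fixed $W$ this is $O((\log n)^{3W^2})$.*

The proof rests on three lemmas. We call the vector $\mathbf Z$ a *cascade of rate $\eta$*, and define other rates by replacing $\eta$ in step 1. A *weight vector* is any element of $(0,\infty)^n$.

**Lemma 1 (Cascades).**

*(i) At rate $\eta$, we have $\mathbb EZ_i\le e$. Moreover, for every weight vector $\mathbf b$ and every set $\mathcal B$ of weight vectors,*
$$
\mathbb E\big[Z_i\,\mathbf 1\{\mathbf b\mathbf Z\in\mathcal B\}\big]\le e\,\sup_{\mathbf b'}\Pr[\mathbf b'\mathbf Z\in\mathcal B].
$$

*(ii) Take at most $n$ nonempty intervals $J_j\subseteq[n]$, with no position in more than two of them. Take numbers $\Delta_j>0$ with sum $D$, and let $\kappa\ge2$. At rate $\rho$, with probability at least $1-e^{-\rho\kappa/32}$, some $j$ satisfies $Z_i\Delta_j\ge D/\kappa$ for all $i\in J_j$.*

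The proof is in Appendix D.

Now fix a prediction. A path $P$ *overrides* position $i$ if its value there differs from $\hat a_i$. For a weight vector $\mathbf w$, let $\Sigma_{\mathbf w}(P)$ and $M_{\mathbf w}(P)$ be the sum and the maximum of $w_i$ over the overridden positions. Both are $0$ if there are none. For a program $H$, let $\mathrm{opt}_{\mathbf w}(H)$ be the minimum of $\Sigma_{\mathbf w}$ over its paths.

A path is *$\mathbf w$-greedy* if its ranks are lexicographically least when read in order of decreasing weight, with ties broken by index. All greedy paths spell the same values. If $Q$ is lexicographically no larger than $P$, then
$$
M_{\mathbf w}(Q)\le M_{\mathbf w}(P).\tag{1}
$$
Indeed, the positions of weight above $M_{\mathbf w}(P)$ come first, and $P$ has rank $0$ on all of them, so $Q$ does too.

The layer thus minimises a maximum, whereas we need to bound a sum. The next two lemmas show that a cascade brings the two close together. They use the constants of Theorem 2 and $\delta=n^{-1}(4n^2)^{-W}$.

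**Lemma 2 (Every path has a heavy override).** *Let $H$ have width at most $W$ and let $\mathbf b$ be any weight vector. With probability at least $1-\delta$, every path $P$ of $H$ satisfies $M_{\mathbf b\mathbf Z}(P)\ge\mathrm{opt}_{\mathbf b}(H)/\kappa^W$.*

The proof is in Appendix E. This lemma bounds the cost of the cheapest path, but the layer need not choose that path. The key step is to bound the path it does choose.

**Lemma 3 (The heaviest override dominates).** *Let $H$ have width at most $W$, let $\mathbf b$ be any weight vector, and put $\mathbf w=\mathbf b\mathbf Z$. With probability at least $1-1/n$, the $\mathbf w$-greedy paths $Q$ satisfy $\Sigma_{\mathbf w}(Q)\le K\,M_{\mathbf w}(Q)$.*

The proof is in Appendix F, and Theorem 2 is deduced in Appendix G. Only $\mathbf b=\mathbf 1$ is needed in the end. Allowing every $\mathbf b$ is what makes the induction work, because Lemma 1(i) then bounds the worst failure probability by half of itself plus a small term.

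## 4 Lower Bounds

### 4.1 Trees

A tree has conflict width one when it is ordered from the root down. The next result shows that this gives almost no protection against errors.

**Theorem 3 (Trees).** *Let $q$ be an odd prime and $\alpha_q=\log_q\frac{(q+1)^2}{4q}$. On every complete $q$-ary tree, with $n$ nodes, there is a constraint $\Pi$ with $q^{(q+1)/2}$ values per variable such that $\mathrm{Amp}(\Pi)\ge\frac29\,n^{\alpha_q}$.*

The proof is in Appendix H. Here $\alpha_3>0.26$, and $\alpha_q\to1$ as $q\to\infty$. The proof uses only rankings, so all variables can be given the same list of scores. Sorting the variables by the network's confidence therefore does not help either.

Robertson and Seymour [13] proved that the graphs excluding a fixed forest as a minor have bounded pathwidth. Together with Theorems 2 and 3, this gives the following classification.

**Corollary 1 (Dichotomy).** *Fix a minor-closed class $\mathcal G$ of graphs and $k\ge9$. Let $A(n)$ be the largest $\mathrm{Amp}(\Pi)$ over constraints with at most $n$ variables, at most $k$ values per variable, and interaction graph in $\mathcal G$.*

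*(i) If some forest is not in $\mathcal G$, then $A(n)\le(\log n)^{O(1)}$.*

*(ii) Otherwise $A(n)=\Omega(n^{0.26})$. Moreover, for each $\varepsilon>0$ we have $A(n)=\Omega(n^{1-\varepsilon})$ once $k$ is large enough in terms of $\varepsilon$.*

### 4.2 Bounded Pathwidth

The bound in case (i) cannot in general be lowered below a power of $\log n$.

**Theorem 4 (Logarithms are necessary).** *For infinitely many $n$ there is a constraint $\Pi$ on $n$ variables, with pathwidth at most $3$ and at most $4$ values per variable, such that $\mathrm{Amp}(\Pi)=\Omega(\sqrt{\log n/\log\log n})$.*

The proof is in Appendix I.

## 5 Related Work

Casper [9] builds on bucket elimination [6]. Like the layer of Stoian et al. [17], it takes a variable ordering as a parameter. Wang et al. [20] study how constrained inference affects risk, and Ross and Bagnell [14] study compounding errors in sequential prediction. The same sequential rule appears in social choice, where List [11] examines its dependence on the order and Caragiannis and Rathi [5] optimise the order for welfare. We know of no earlier structural classification of its error amplification.

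Random orders are known to control errors for particular constraints, such as transitivity of rankings [1]. The closest result to Proposition 2 is Veldt's theorem [19] that a random greedy independent set yields a 2-approximate vertex cover. That theorem follows from Proposition 2 by taking clauses $\neg Y_i\vee\neg Y_j$ and the all-ones prediction. The expectation in Theorem 1 is the standard subtree-size calculation for random search trees [15]. We regard these two results as preliminary, and Theorems 2–4 as the contribution.

Several of our tools come from elsewhere. Sampling intervals at all scales is used to test regular languages [2]. Newman [12] tests bounded-width branching programs by induction on the width, and Lemma 2 is in that spirit. Read-once formulas over four letters can be untestable [7], which parallels our contrast between paths and trees. Testers detect that an input is far from all solutions, but do not bound the distance to a greedy solution, as Lemma 3 does. Turning sums into maxima by heavy-tailed scaling is a sketching technique [3], and $\mathbf Z$ is a discrete compound Poisson cascade [4]. Passing to the worst weights in Lemma 3 was suggested by presampling arguments [18]. The constraint in Theorem 3 is Shamir's secret sharing [16], applied recursively. Excluding a forest also plays a role in random tree embeddings, where Lee and Sidiropoulos [10] show that it gives constant distortion.

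## 6 Conclusions

The cost of compiling a sequential constraint layer and the damage it can do are governed by different parameters. Conflict width bounds the first, while pathwidth separates polylogarithmic from polynomial amplification. On chains, shuffling the variables is enough, and Cascade extends the guarantee to all bounded pathwidth. On trees, a nearest solution can be found by dynamic programming and at most doubles the error, yet every ordering of a sequential layer can multiply it almost by $n$.

## A Limitations

The exponent in Theorem 2 is large and far from the lower bound of Theorem 4, so Theorem 2 is a classification rather than a practical estimate. On trees, domain sizes three to eight remain open. All bounds concern worst-case predictions and orderings chosen without seeing the predicted values. We report no experiments.

A Cascade ordering may have large conflict width, so the compilation step of [9] need not be efficient for it. The layer can still be evaluated in polynomial time. Whether a partial assignment extends to a solution is a reachability question in the program, and the projection step is unchanged.

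## B Proof of Theorem 1

**Statement.** *On a chain, the uniform ordering has amplification at most $2\ln n+1$, and every ordering has conflict width at most $2$.*

*Proof.* Deleting a vertex of a path and joining its neighbours leaves a path. This gives the bound on conflict width.

Fix $d$, and let $T_i$ be the largest interval around $i$ in which $Y_i$ is visited first. Suppose $\mathbf a^d$ is correct at the at most two positions adjacent to $T_i$. Replacing $\mathbf a^d$ by $\mathbf g$ on $T_i$ then gives a solution that agrees with $\mathbf a^d$ on all variables visited before $Y_i$. So $g_i$ is feasible for $Y_i$, and it is chosen if $\hat a_i=g_i$.

Hence, if $a_i^d\ne g_i$, then either $\hat a_i\ne g_i$, or $\mathbf a^d$ is wrong at a position $j$ adjacent to $T_i$. In the second case $Y_j$ precedes $Y_i$ and $T_i\subsetneq T_j$. Iterating, every wrong position lies in $T_j$ for some $j$ with $\hat a_j\ne g_j$.

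Finally, $\Pr[i\in T_j]=1/(|i-j|+1)$, so $\mathbb E|T_j|\le2\ln n+1$. ∎

## C Proof of Proposition 2

**Statement.** *For Boolean clauses with at most two literals, the uniform ordering has amplification at most $1$.*

*Proof.* Rename values so that $\mathbf g=\mathbf 0$, and let $E=\{i:\hat a_i=1\}$. We show by induction on $n$ that the expected number of ones in the output is at most $|E|$. A variable that has the same value in all solutions is always output correctly, so we may assume there is none.

The first variable $Y_i$ then receives $\hat a_i$. Let $F$ be the set of variables whose values this choice forces, including $Y_i$. A clause that meets $F$ is satisfied by the forced values, since otherwise it would be violated or would force a variable outside $F$. The other variables are therefore subject only to the clauses that avoid $F$. These are satisfied by $\mathbf 0$, and those variables are visited in uniform order. By induction, the expected number of ones exceeds $|E|$ by at most
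$$
c_i=\#\{j\notin E\text{ forced to }1\}-\#\{j\in E\text{ forced to }0\}.
$$

If $i\in E$, then $c_i$ is at most the number of $j\notin E$ for which $Y_i=1$ forces $Y_j=1$. If $i\notin E$, nothing is forced to $1$, because $\mathbf 0$ is a solution. In that case $-c_i$ is the number of $j\in E$ for which $Y_i=0$ forces $Y_j=0$. By contraposition the two counts range over the same pairs, so $\sum_ic_i\le0$. As $i$ is uniform, the claim follows. ∎

## D Proof of Lemma 1

**Statement.** *(i) At rate $\eta$, $\mathbb EZ_i\le e$ and $\mathbb E[Z_i\mathbf 1\{\mathbf b\mathbf Z\in\mathcal B\}]\le e\sup_{\mathbf b'}\Pr[\mathbf b'\mathbf Z\in\mathcal B]$. (ii) At rate $\rho$, except with probability $e^{-\rho\kappa/32}$, some $j$ has $Z_i\Delta_j\ge D/\kappa$ throughout $J_j$.*

*Proof.* (i) If $N\sim\mathrm{Poisson}(\lambda)$, then $\mathbb Ec^N=e^{\lambda(c-1)}$. Thus $Z_i$ is a product of at most $2\ell(\ell+1)=1/\eta$ independent factors, each of mean at most $e^\eta$. This gives $\mathbb EZ_i\le e$.

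Reweighting the law of $N$ by $c^N/\mathbb Ec^N$ gives $\mathrm{Poisson}(c\lambda)$. For $c\ge1$, this is the law of $N$ plus an independent $\mathrm{Poisson}((c-1)\lambda)$ variable. So under the probability measure with density $Z_i/\mathbb EZ_i$, the vector $\mathbf Z$ is distributed as $\mathbf Z'\mathbf Z''$, where $\mathbf Z'$ is a cascade of rate $\eta$ and $\mathbf Z''$ is an independent weight vector. Hence
$$
\mathbb E\big[Z_i\mathbf 1\{\mathbf b\mathbf Z\in\mathcal B\}\big]=\mathbb EZ_i\cdot\Pr[(\mathbf b\mathbf Z'')\mathbf Z'\in\mathcal B].
$$
Conditioning on $\mathbf Z''$ proves the inequality.

(ii) Since $Z_i\ge1$, we may assume that every $\Delta_j<D/\kappa$. Discard the indices with $\Delta_j<D/(2n)$. The remaining $\Delta_j$ sum to at least $D/2$ and satisfy $1<D/(\kappa\Delta_j)\le n$. Therefore
$$
\nu_j=\Big\lceil\log_2\frac{D}{\kappa\Delta_j}\Big\rceil\in[\ell]\qquad\text{and}\qquad2^{-\nu_j}\ge\frac{\kappa\Delta_j}{2D}.
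$$

Taking $a=\lceil\log_2|J_j|\rceil$, choose a block $B_j\supseteq J_j$ of length $2^{a+1}<4|J_j|$. The intervals assigned to one block $B$ have total length at most $2|B|$, so there are fewer than $8$ of them. The distinct variables among the $N_{B_j,\nu_j}$ therefore have total mean at least
$$
\frac18\sum_j\rho\,2^{-\nu_j}\ge\frac{\rho\kappa}{32}.
$$
Except with probability $e^{-\rho\kappa/32}$, one of them is positive. Then $Z_i\ge2^{\nu_j}\ge D/(\kappa\Delta_j)$ throughout the corresponding $J_j$. ∎

## E Proof of Lemma 2

**Statement.** *If $H$ has width at most $W$, then except with probability $\delta$ every path $P$ has $M_{\mathbf b\mathbf Z}(P)\ge\mathrm{opt}_{\mathbf b}(H)/\kappa^W$.*

*Proof.* By additivity of Poisson variables, we may write $\mathbf Z=\mathbf Z^{(1)}\cdots\mathbf Z^{(W)}$ with independent cascades of rate $\eta/W$. Put $\mathbf w^v=\mathbf b\mathbf Z^{(1)}\cdots\mathbf Z^{(v)}$ and $\gamma=e^{-\eta\kappa/(32W)}$. We prove the following by induction on $v=0,\dots,W$.

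> If $H$ has width at most $v$, then except with probability $(3W^2n^2)^v\gamma$, every path $P$ has $M_{\mathbf w^v}(P)\ge\mathrm{opt}_{\mathbf b}(H)/\kappa^v$.

For $v=W$ this is the lemma, because $(3W^2n^2)^W\gamma=\delta$ by the choice of $\kappa$. For $v=0$ there is a single position, so sum and maximum coincide. Now let $v\ge1$, let $H$ be on $(l,r]$, and assume $D=\mathrm{opt}_{\mathbf b}(H)>0$, the case $D=0$ being trivial.

*Step 1: cutting $[0,D]$ into windows.* Let $\phi(u)$ be the least value of $\Sigma_{\mathbf b}$ over routes from $s$ to the node $u$. Let $\mathrm{lo}(i)$ and $\mathrm{hi}(i)$ be the minimum and maximum of $\phi$ on $V_i$. The function $\mathrm{lo}$ is nondecreasing.

Set $i_0=l$ and $\theta_0=0$. While $\theta_j<D$, choose $i_{j+1}$ to minimise $\mathrm{hi}(i)$ among the layers with $\mathrm{lo}(i)>\theta_j$, and set $\theta_{j+1}=\mathrm{hi}(i_{j+1})$. Layer $r$ is always a candidate, so $\theta_j<\theta_{j+1}\le D$. Also $\mathrm{lo}(i_{j+1})>\theta_j\ge\mathrm{lo}(i_j)$, so $i_{j+1}>i_j$. The process therefore stops with $\theta_m=D$ for some $m\le n$.

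Set $i_{m+1}=r$, and for $0\le j<m$ define
$$
J_j=(i_j,i_{j+2}],\qquad\Delta_j=\theta_{j+1}-\theta_j.
$$
The $\Delta_j$ sum to $D$, and each position lies in at most two of the $J_j$. Moreover:

(a) $\phi\le\theta_j$ on layer $i_j$, and $\phi\ge\theta_{j+1}$ on layer $i_{j+2}$.

(b) No layer has all its $\phi$-values strictly between $\theta_j$ and $\theta_{j+1}$, by the choice of $i_{j+1}$.

*Step 2: narrower programs.* Consider an index $j$ and nodes $u,u'$ in the layers from $i_j$ to $i_{j+2}$, with $\phi(u)\le\theta_j$ and $\phi(u')\ge\theta_{j+1}$. Let $H_{j,u,u'}$ be the union of the routes from $u$ to $u'$ whose inner nodes have $\phi$ strictly between $\theta_j$ and $\theta_{j+1}$, if there are any.

By (b), this program has width at most $v-1$. Its optimum is at least $\phi(u')-\phi(u)\ge\Delta_j$. There are at most $W^2n^2$ pairs $u,u'$, each used for at most two indices $j$, so there are at most $2W^2n^2$ such programs. None of them depends on the cascades.

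For each $j$, every path of $H$ contains a path of some $H_{j,u,u'}$. To see this, follow it from layer $i_j$. Let $u'$ be its first node with $\phi\ge\theta_{j+1}$, and let $u$ be its last node before $u'$ with $\phi\le\theta_j$. By (a), both exist within the required layers.

*Step 3: combining.* Suppose the induction hypothesis holds for all the programs $H_{j,u,u'}$. Then, for every $j$, every path of $H$ overrides some $i\in J_j$ with $w_i^{v-1}\ge\Delta_j/\kappa^{v-1}$.

By Lemma 1(ii), except with probability $\gamma$, some $j$ has $Z_i^{(v)}\ge D/(\kappa\Delta_j)$ throughout $J_j$. When both events hold, every path has $M_{\mathbf w^v}\ge D/\kappa^v$. The total failure probability is at most
$$
\gamma+2W^2n^2(3W^2n^2)^{v-1}\gamma\le(3W^2n^2)^v\gamma.\qquad∎
$$

## F Proof of Lemma 3

**Statement.** *If $H$ has width at most $W$ and $\mathbf w=\mathbf b\mathbf Z$, then except with probability $1/n$ the greedy paths satisfy $\Sigma_{\mathbf w}(Q)\le KM_{\mathbf w}(Q)$.*

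*Proof.* Put $K_v=(2e\kappa^W)^v$ and $\delta_v=(4n^2)^v\delta$, so that $K_W=K$ and $\delta_W=1/n$. We prove by induction on $v\le W$ that, for every program of width at most $v$ and **every** weight vector $\mathbf b$,
$$
\Pr[\Sigma_{\mathbf w}(Q)>K_vM_{\mathbf w}(Q)]\le\delta_v.
$$
For $v=0$, sum and maximum coincide.

Let $H$ have width at most $v$, where $v\ge1$. Let $\mathcal B$ be the set of weight vectors $\mathbf w$ for which the greedy paths of $H$ have $\Sigma_{\mathbf w}>K_vM_{\mathbf w}$, and put
$$
\beta=\sup_{\mathbf b}\Pr[\mathbf b\mathbf Z\in\mathcal B].
$$
We must show $\beta\le\delta_v$. Fix $\mathbf b$ and a path $P$ with $\Sigma_{\mathbf b}(P)=\mathrm{opt}_{\mathbf b}(H)=D$. If $D=0$, greedy paths override nothing and $\mathcal B$ is empty. So assume $D>0$.

*Step 1: detours.* For two nodes of $P$, form the union of the routes between them that have no inner node on $P$, if there are any. We call this a *detour program*. Since $P$ occupies one node of every layer, a detour program has width at most $v-1$. There are at most $n^2$ of them, and they do not depend on $\mathbf Z$.

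Let $\mathcal E$ be the event that the conclusion of Lemma 2 holds for $H$, and that the greedy paths of every detour program satisfy $\Sigma_{\mathbf w}\le K_{v-1}M_{\mathbf w}$. By Lemma 2 and induction, $\mathcal E$ fails with probability at most $\delta+n^2\delta_{v-1}$.

Cut a greedy path $Q$ of $H$ at all the nodes it shares with $P$. This splits the positions into intervals $I$, and the two paths into pieces $Q_I$ and $P_I$ with common endpoints. Replacing $Q_I$ by any route with the same endpoints gives another path of $H$, which differs from $Q$ only on $I$. Hence $Q_I$ is greedy in its detour program, and it is lexicographically no larger than $P_I$. On $\mathcal E$, inequality (1) gives
$$
\Sigma_{\mathbf w}(Q)\le K_{v-1}\sum_IM_{\mathbf w}(Q_I)\le K_{v-1}\sum_IM_{\mathbf w}(P_I)\le K_{v-1}\Sigma_{\mathbf w}(P).
$$
On $\mathcal E$ we also have $D\le\kappa^WM_{\mathbf w}(Q)$. Consequently, if $\mathcal E$ holds and $\mathbf w\in\mathcal B$, then $\Sigma_{\mathbf w}(P)>2eD$.

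*Step 2: the failure probability bounds itself.* By Markov's inequality and Lemma 1(i),
$$
\Pr\big[\mathbf w\in\mathcal B,\ \Sigma_{\mathbf w}(P)>2eD\big]
\le\frac1{2eD}\sum_{i\text{ overridden by }P}b_i\,\mathbb E\big[Z_i\mathbf 1\{\mathbf b\mathbf Z\in\mathcal B\}\big]\le\frac\beta2.
$$
Therefore $\Pr[\mathbf b\mathbf Z\in\mathcal B]\le\delta+n^2\delta_{v-1}+\beta/2$. Taking the supremum over $\mathbf b$ and rearranging gives
$$
\beta\le2\delta+2n^2\delta_{v-1}\le4n^2\delta_{v-1}=\delta_v.\qquad∎
$$

## G Proof of Theorem 2

**Statement.** *If a program of width at most $W$ represents $\Pi$, then Cascade has amplification at most $eK+2$.*

*Proof.* Let $m=\mathrm{err}(\hat{\mathbf a},\mathbf g)$. If $m=0$, the output is $\mathbf g$, so assume $m\ge1$. Let $G$ be a path spelling $\mathbf g$. The output $\mathbf a^d$ is spelled by a $\mathbf Z$-greedy path $Q$.

We use $Z_i\ge1$, Lemma 3 with $\mathbf b=\mathbf 1$, and inequality (1). Except with probability $1/n$,
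$$
\mathrm{err}(\mathbf a^d,\hat{\mathbf a})\le\Sigma_{\mathbf Z}(Q)\le KM_{\mathbf Z}(Q)\le KM_{\mathbf Z}(G)\le K\Sigma_{\mathbf Z}(G).
$$
The left side never exceeds $n$, and $\mathbb E\,\Sigma_{\mathbf Z}(G)\le em$ by Lemma 1(i). Hence $\mathbb E\,\mathrm{err}(\mathbf a^d,\hat{\mathbf a})\le eKm+1$. The triangle inequality gives $\mathbb E\,\mathrm{err}(\mathbf a^d,\mathbf g)\le(eK+2)m$. ∎

## H Proof of Theorem 3

**Statement.** *On a complete $q$-ary tree there is a constraint with $q^{(q+1)/2}$ values per variable and $\mathrm{Amp}(\Pi)\ge\frac29n^{\alpha_q}$.*

*Proof.* Let $c=(q+1)/2$ and let the tree have depth $T$. Write $ux$, for $x\in\mathbb F_q$, for the children of a node $u$. The value of $u$ is a polynomial $f_u$ over $\mathbb F_q$ of degree less than $c$. Its *secret* $\sigma(f_u)$ is its coefficient of degree $c-1$. The constraints are
$$
\sigma(f_{ux})=f_u(x)
$$
for all tree edges. Each is a conjunction of $q$ signed clauses on two variables. The solutions form a vector space, and we take $\mathbf g=\mathbf 0$.

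By interpolation, any $c$ of the $q+1$ quantities $\sigma(f)$ and $f(x)$, $x\in\mathbb F_q$, can be prescribed freely, and they then determine $f$. In particular, at most $c-1$ of them vanish when $f\ne0$.

For each node $v$, define a prediction $\hat{\mathbf y}^v$ with exactly one error. At $v$, it ranks all polynomials with nonzero secret above the rest. At every other node, it ranks $0$ first and all polynomials with zero secret above the rest.

*Step 1: terminals.* Fix an ordering $d$, and let $\mathrm{pos}(u)$ be the position of $u$ in it. For a leaf, put $\tau(u)=\mathrm{pos}(u)$. For any other node, let $\tau(u)$ be the smaller of $\mathrm{pos}(u)$ and the $c$-th smallest of the numbers $\tau(ux)$. Each $\tau(u)$ is the position of a node in the subtree of $u$, so the numbers being compared are distinct.

We define *witnesses* from the top down. The root is a witness. A witness with $\tau(u)=\mathrm{pos}(u)$ is called a *terminal*. For any other witness, its $c$ children of smallest $\tau$ are witnesses. The terminals are thus the leaves of a full $c$-ary tree, so
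$$
\sum_{v\text{ terminal}}c^{-\mathrm{depth}(v)}=1.\tag{2}
$$

*Step 2: a terminal is free to choose its secret.* We prove two claims.

(a) *For every node $u$, the subtree of $u$ has a solution with any prescribed secret at $u$ that vanishes at all nodes of position below $\tau(u)$.*

We use induction from the leaves, where the claim is clear. At most $c-1$ children have $\tau(ux)<\tau(u)$. Choose $f_u$ with the prescribed secret that vanishes at those $x$, and put $0$ on their subtrees. Fill the other subtrees by induction. This suffices because $\mathrm{pos}(u)\ge\tau(u)$.

(b) *If $u$ is a witness, every solution on its subtree extends to a solution that vanishes at all nodes outside that subtree of position below $\tau(u)$.*

We use induction from the root, where there is nothing to prove. The parent $u'$ of $u$ is a witness with $\tau(u)\le\tau(u')<\mathrm{pos}(u')$. At most $c-1$ siblings of $u$ have smaller $\tau$. Choose $f_{u'}$ to vanish at their indices and to match the secret of $u$. Put $0$ on their subtrees, fill the other sibling subtrees by (a), and apply the induction hypothesis to $u'$.

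For a terminal $u$, these claims give a solution that has secret $1$ at $u$ and vanishes at every node visited before $u$. Adding multiples of it to the output shows that, when $u$ is visited, every secret is attained by some feasible value.

*Step 3: an error at a terminal reaches the root.* Let $v$ be a terminal and run the layer on $\hat{\mathbf y}^v$. By Step 2, $v$ receives a nonzero secret and every other terminal receives secret $0$.

Now move up through the non-terminal witnesses. One that is not an ancestor of $v$ has $c$ children of secret $0$, so its polynomial is $0$. An ancestor of $v$ has $c-1$ witness children of secret $0$ and one of nonzero secret. Its polynomial is then nonzero with $c-1$ roots, so its secret is nonzero. In particular, the polynomial at the root is nonzero.

An inner node with a nonzero polynomial has at least $q-(c-1)=c$ children with nonzero secret. The output therefore has at least $c^T$ errors.

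*Step 4: averaging.* By (2), every ordering satisfies
$$
\sum_vc^{-\mathrm{depth}(v)}\,\mathrm{err}\big(\mathbf a^d(\hat{\mathbf y}^v),\mathbf 0\big)\ge c^T,
$$
where the sum is over all nodes. Take expectations under a distribution of amplification $A$. Since $q/c\ge3/2$,
$$
c^T\le A\sum_{j=0}^T(q/c)^j\le3A\,(q/c)^T.
$$
Hence $A\ge\frac13(c^2/q)^T=\frac13(q^T)^{\alpha_q}$. The theorem follows from $q^T\ge2n/3$ and $0<\alpha_q\le1$. ∎

## I Proof of Theorem 4

**Statement.** *Pathwidth $3$ and four values per variable allow $\mathrm{Amp}(\Pi)=\Omega(\sqrt{\log n/\log\log n})$.*

*Proof.* Let $r\ge2$, $m=r^2$, $N=2m^m$ and $R=N+1$. We use Boolean *flags* $U_1,\dots,U_r$, *letters* $L_1,\dots,L_N\in\{0,\langle,*,\rangle\}$, and Boolean *auxiliaries* $S,C_1,\dots,C_N$. The clauses are
$$
U_j\Rightarrow S,\qquad(L_i=\langle\,)\Rightarrow C_i,\qquad C_{i-1}\wedge(L_i=*)\Rightarrow C_i,\qquad C_{i-1}\wedge(L_i=\rangle\,)\Rightarrow\neg S,
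$$
the last two for $i\ge2$. Each flag and each letter also has $R-1$ copies, each constrained to equal the original. The original and its copies form a *group*, and we always give the members of a group the same prediction.

Number $S$ first, then each flag followed by its copies, and then, for each $i$ in turn, $L_i$, its copies and $C_i$. At any point, the numbered variables with a later neighbour lie in a set $\{S,U_j\}$ or $\{S,C_{i-1},L_i\}$. So the pathwidth is at most $3$.

A *bracket* is a run of consecutive letters $\langle*\cdots*\rangle$, possibly without stars. In every solution, $C_i=1$ whenever $L_1\cdots L_i$ ends in $\langle*\cdots*$. Setting $C_i=1$ only in that case gives the *minimal* $C$ for the word. A choice of flags and letters extends to a solution exactly when all flags are $0$ or there is no bracket. Changing a letter's group to $0$ always preserves a solution.

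Split $[N]$ recursively into $m$ equal intervals, to depth $m$, so that the leaves have length $2$. Given an ordering, call a position $i$ *early* if some member of the group of $L_i$ precedes all members of all flag groups. Call an interval early if all its positions are. Suppose, for a contradiction, that some distribution has amplification $A\le r/8$.

*Step 1: each interval $I$ of the hierarchy is early with probability at most $1/4$.* Predict all flags $1$, a bracket filling $I$, all other letters $0$, $S=0$ and all $C_i=1$. Obtain $\mathbf g$ from this by changing the first letter of $I$ to $0$ and flipping all auxiliaries. Then $\mathbf g$ is a solution and $\mathrm{err}(\hat{\mathbf a},\mathbf g)=2R$.

Setting the flags of $\hat{\mathbf a}$ to $0$ also gives a solution. So the layer accepts every top value until it first meets a flag group. If $I$ is early, it has then accepted the bracket, and all $rR$ flag variables come out wrong. Thus $\Pr[I\text{ early}]\le2A/r\le1/4$.

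*Step 2: each non-leaf $I$ has an early child with probability at least $3/4$.* For $j\in[r]$, predict $U_j=1$, the other flags $0$, a bracket filling each child of $I$, all other letters $0$, $S=1$ and all $C_i=0$. Every letter whose top value is not $0$ ranks $0$ second. Obtain $\mathbf g$ by setting $U_j=0$ and flipping all auxiliaries. Again $\mathbf g$ is a solution at distance $2R$ from $\hat{\mathbf a}$.

Suppose that no child of $I$ is early and that the first flag group met is that of $U_j$. Every output letter is its top value or $0$, since otherwise changing it to $0$ would improve the output lexicographically.

We claim that the output has no bracket. If it had one, all its flags would be $0$. Modify it by setting the non-early letters to $0$, setting $U_j=S=1$, and taking the minimal $C$. A bracket in the new word would fill a child of $I$, which would then be early. So there is none, and the modified assignment is a solution.

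Compare the two assignments on the variables visited before the first flag group. The letters among them are early and hence unchanged. The variable $S$ now has its top value, and no $C_i$ has increased. So none of these ranks has worsened, while the rank of the first flag variable has improved. This contradicts lexicographic minimality and proves the claim.

Each of the $m$ children therefore contains a wrong group, giving at least $mR$ errors. The event we assumed thus has probability at most $2A/m$. Summing over $j$ gives $\Pr[\text{no child of }I\text{ is early}]\le2rA/m\le1/4$.

*Step 3: the contradiction.* By Steps 1 and 2, with probability at least $1/2$ a given non-leaf is not early but has an early child. Choose a uniformly random root-to-leaf chain $I_0\supset\dots\supset I_m$, independently of the ordering. For each $j\in[m]$, the event that $I_j$ is early and $I_{j-1}$ is not has probability at least $1/(2m)$. These events are disjoint, and each implies that $I_m$ is early. So $I_m$ is early with probability at least $1/2$, contradicting Step 1.

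Hence $\mathrm{Amp}(\Pi)>r/8$. Since $n=(r+N+1)R$, we have $\log n=\Theta(r^2\log r)$, and so $r=\Theta(\sqrt{\log n/\log\log n})$. ∎
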